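# The Tradeoff Between Measurements and Matrix–Vector Products in Block-Sparse Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal with $k$ nonzero blocks among $N$ blocks of length $B$ is determined by order $kB$ Gaussian magnitude measurements. Efficient solvers such as compressive reweighted amplitude flow (CRAF) ask for at least order $k^2B$. This paper determines the cost of going below that level when the sensing matrix is accessed through products with it and its transpose. Suppose that the blocks are long, that $k\le N^{1/2-\varepsilon}$, and that there are $m=k^2B/(2\alpha)$ measurements for a fixed non-integer $\alpha>1$. Then $(N/k)^{\lceil\alpha\rceil}$ products are necessary and sufficient, up to polylogarithmic factors. The lower bound uses no hardness conjecture. It allows noiseless data, exact arithmetic, and unlimited computation between products. Its exponent is unchanged if the solver also receives the block marginals from which CRAF estimates the support.

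## I. Introduction

Phase retrieval asks for a signal $x$ given the magnitudes $\psi=|Ax|$. In large imaging problems the matrix $A$ is typically applied rather than inspected, and the cost of a solver is the number of times that it applies $A$ or $A^\top$.

Block sparsity reduces the number of measurements needed. If $x$ has $k$ nonzero blocks of length $B$ among $N$, then order $kB+k\log(N/k)$ Gaussian measurements determine it stably [3]. The guarantees for CRAF, due to Zhang, Wang, Giannakis and Chen [1], and for Block CoPRAM [2] require order $k^2B\log(NB)$ instead. CRAF estimates the support from block marginals, runs a spectral method with negative and positive weights, and refines by reweighted gradient steps. The aim stated in [1] is scalable recovery from as few measurements as possible. Could better weights, more restarts, or different iterations remove the extra factor $k$?

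For ordinary sparsity, evidence for a quadratic barrier comes from reductions from variants of planted clique [5], statistical query bounds [6], and low-degree bounds [7]. Structured sparse PCA is studied in [8]. For sparse PCA, enumerating small subsets of coordinates trades time for samples, and low-degree calculations suggest that this is essentially optimal [9].

Fewer results concern iterative methods directly. The bound of [10] covers sparse phase retrieval, but for a fixed number of iterations with coordinatewise Lipschitz updates. Arbitrary adaptive products are treated in [11], which proves a logarithmic lower bound for finding a leading eigenvector, and in [12] for planted problems. None of these results yields a cost that is exponential in the shortage of measurements.

This paper proves such a law for long blocks, with sharp thresholds and the exact exponent. Each time $m$ falls through one of the values
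$$\frac{k^2B}{2},\quad \frac{k^2B}{4},\quad \frac{k^2B}{6},\ \ldots$$
the required number of products is multiplied by $N/k$. In particular, for sufficiently long blocks, order $k^2B$ measurements are necessary for every solver that uses the block marginals and polynomially many products in $N$.

The algorithm combines the subset enumeration of [9] with signed spectral weights as in [1], [13]. The constant $1/2$ is the weak recovery threshold of [13]. The lower bound borrows Gaussian conditioning from [14] and the truncation of likelihood ratios from [11]. It has two new steps. An arbitrary adaptive solver is reduced to a linear recursion whose matrix is a sum over the unknown blocks. That recursion is then shown to be stable by counting words.

Section II formulates the problem, and Section III states the algorithm and the results. The proofs are in Section IV, and Section V concludes. No numerical tests are reported.

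Regarding notation, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The projections onto block $b$ and onto a set $\mathcal T$ of blocks are $P_b$ and $P_{\mathcal T}$. For $U$ with orthonormal columns, $P_U^\perp:=I-UU^\top$. The letter $g$ denotes a standard Gaussian vector, and $C,c$ are positive absolute constants that may change from line to line. Finally, $\mathrm{dist}(z,x):=\min_\pm\|z\pm x\|$.

## II. Matrix-Free Compressive Phase Retrieval

Let $n:=NB$ and $s:=kB$. The signal $x\in\mathbb R^n$ has unit norm and is supported on at most $k$ blocks. The matrix $A\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1)$ entries, and $\psi=|Ax|$.

**Definition 1.** A *$q$-product algorithm* receives $\psi$, makes at most $q$ queries of the form $v\mapsto Av$ or $u\mapsto A^\top u$, and returns $z\in\mathbb R^n$. The queries and the output are arbitrary Borel functions of $\psi$, the earlier answers, and a random seed.

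Let $Q$ be the least $q$ for which some such algorithm attains $\mathrm{dist}(z,x)\le 1/10$ with probability at least $2/3$, for every $x$.

Power and Lanczos iterations, reweighted gradient steps, thresholding, message passing, and restarts all fit Definition 1. If its eigenvector is computed iteratively, CRAF leaves this model only to rank the block marginals
$$\zeta_b:=\sum_{j\in\text{block }b}\Big(\frac1m\sum_{i=1}^m\psi_i^2A_{ij}^2\Big)^2,\qquad 1\le b\le N .\tag{1}$$

**Definition 2.** A $q$-product algorithm *with marginals* also receives the exact ranking of $\zeta_1,\dots,\zeta_N$, and the vector $\zeta+B^{-1/4}g$ with $g$ independent of everything else. The corresponding complexity is $Q_\zeta\le Q$.

The marginals are computed from the same matrix that answers the queries. In the regime considered below, the perturbation $B^{-1/4}g$ is far smaller than their fluctuations.

Throughout, $\varepsilon\in(0,1/4)$ is fixed and
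$$k\le N^{1/2-\varepsilon}.\tag{2}$$
"With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$, uniformly in the other parameters and in the algorithm. The constant $C_0$ is absolute, whereas $C_1$ depends only on $\varepsilon$. Both are sufficiently large.

## III. Measurements Versus Products

### A. Restricted Reweighted Iterations

Suppose that a set $\mathcal T$ of blocks carries the energy $\theta=\|P_{\mathcal T}x\|^2$. An orthogonalized power step on $\mathcal T$ with weights $\psi_i^2-1$ multiplies a small correlation with $x$ by about $\theta\sqrt{2m/(|\mathcal T|B)}$. For $\ell$ blocks of energy $1/k$ each, this factor exceeds one exactly when $m>k^2B/(2\ell)$. Algorithm 1 searches for such a set.

**Algorithm 1.** Split the rows into batches $A_1,A_2,A_3$, the last two having $m':=\lfloor\varepsilon m/8\rfloor$ rows each. On the first two batches, let $W_1,W_2$ be diagonal with entries $\psi_i^2-1$. On the third, let $W_3$ be diagonal with entries $\mathbb 1\{\psi_i^2>1/2\}-\Pr(\chi_1^2>1/2)$. Set $M:=A_3^\top W_3A_3/m'$ and $L:=\lceil 50\varepsilon^{-1}\log B\rceil$.

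Repeat the following steps $\lceil(2000\,\varepsilon^{-2}\ell N/k)^\ell\log^3B\rceil$ times.

1. Draw a size uniformly from $\{\ell\}\cup\{1,2,4,\dots,2^{\lceil\log_2k\rceil}\}$. Draw a uniform set $\mathcal T$ of that many blocks, and a uniform unit vector $v_1$ supported on $\mathcal T$.
2. For $t=1,\dots,L$, with $U=[u_1\cdots u_{t-1}]$ and $V=[v_1\cdots v_t]$, form the unit vectors
$$u_t\propto P_U^\perp W_1P_U^\perp A_1v_t,\qquad v_{t+1}\propto P_V^\perp P_{\mathcal T}A_1^\top u_t .$$
3. For each $t$, let $\hat{\mathcal S}$ index the $k$ blocks of $A_2^\top W_2A_2v_t$ with the largest norms. Run $L$ power iterations on $P_{\hat{\mathcal S}}MP_{\hat{\mathcal S}}$ from a random start, and keep the resulting unit vector as a candidate.

Output the candidate $z$ that maximizes $z^\top Mz$.

**Theorem 1.** *Let $1\le\ell\le k$ be an integer, let $B\ge N^{C_0}$, and suppose that*
$$m\ge\max\Big\{(1+\varepsilon)\frac{k^2B}{2\ell},\ C_1kB\Big\}.$$
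*Discard any rows beyond this number, rounded up. For every $x$, Algorithm 1 attains $\mathrm{dist}(z,x)\le1/10$ w.h.p., using at most $(C_1\ell N/k)^\ell\log^5B$ products.*

Any fixed accuracy can replace $1/10$ after enlarging $C_1$. The output is thus the kind of starting point used by the refinement stages of [1], [2].

### B. The Converse

For the lower bounds, the block support $\mathcal S$ is a uniform $k$-subset. Given $\mathcal S$, the signal $x$ is uniform on the unit sphere of the corresponding $s$ coordinates.

**Theorem 2.** *Let $\ell\ge2$ be an integer, let $B\ge N^{C_0\ell}$, and suppose that*
$$kB\le m\le(1-\varepsilon)\frac{k^2B}{2(\ell-1)}.\tag{3}$$
*If $1\le q\le(N/k)^\ell(\ell\log N)^{-C_1\ell}$, then the output of every $q$-product algorithm satisfies w.h.p.*
$$\langle z,x\rangle^2\le B^{-3/4}\|z\|^2 .\tag{4}$$

**Theorem 3.** *Under the same conditions on $\ell$, $B$ and $m$, the bound (4) holds w.h.p. for every $q$-product algorithm with marginals, provided that*
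$$1\le q\le(N/k)^\ell\big(\ell e^{\sqrt{\log N}}\big)^{-C_1\ell}.$$

Thus, when $\ell-1$ correct blocks cannot sustain a power iteration, no method does substantially better than guessing $\ell$ of them.

**Corollary 1.** *Let $m=\lfloor k^2B/(2\alpha)\rfloor$.*

*(a) Let $\alpha>1$ be a fixed non-integer, let $k$ exceed a constant depending on $\alpha$ and $\varepsilon$, and let $N^{C_0\lceil\alpha\rceil}\le B\le N^{O(1)}$. Then*
$$Q=(N/k)^{\lceil\alpha\rceil}(\log N)^{\pm O(1)},\qquad Q_\zeta=(N/k)^{\lceil\alpha\rceil+o(1)} .$$

*(b) Let $\alpha\to\infty$ with $\alpha=N^{o(1)}$ and $\alpha=o(k)$, and let $N^{C_0\alpha}\le B\le N^{O(\alpha)}$. Then both $Q$ and $Q_\zeta$ equal $(N/k)^{(1+o(1))\alpha}$.*

*Proof.* Decreasing $\varepsilon$ preserves (2). For (a), take $\ell=\lceil\alpha\rceil$ and $\varepsilon$ small in Theorems 1–3. For (b), take $\ell=\lceil(1+2\varepsilon)\alpha\rceil$ in Theorem 1 and $\ell=\lfloor(1-\varepsilon)\alpha\rfloor$ in Theorem 3, and let $\varepsilon\to0$. ∎

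Some lower bound on $B$ is unavoidable. An algorithm can read $2kB$ rows with $2kB$ products, and that many generic rows determine $\pm x$ [4].

## IV. Proofs

In the proofs of Theorems 2 and 3, $\Lambda$ denotes a quantity bounded by $(N^\ell\log B)^C$. In the proof of Theorem 1, it denotes one bounded by $(N\log B)^C$. Its value changes finitely many times, and $C_0$ is chosen so that $\Lambda\le B^{1/100}$ at every occurrence once $N$ is large. Note that $k$, $m/B$ and $n/B$ are at most $\Lambda$, as is $q$ in the lower bounds. Write $\Psi:=\mathrm{diag}(\psi)$ and $W:=\Psi^2-I$.

### A. The Law of the Answers

In this subsection, $\|x\|^2=1-\eta$ with $0\le\eta\le1$, and $\xi:=Ax+\sqrt\eta\,g$. Consider alternating queries $v_1,u_1,v_2,u_2,\dots$, each a function of $|\xi|$ and the earlier answers. Assume that the $v_t$ are orthonormal, and likewise the $u_t$. The answers are equivalent to the *innovations*
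$$r_t:=P^\perp_{[u_1\cdots u_{t-1}]}Av_t,\qquad d_t:=P^\perp_{[v_1\cdots v_t]}A^\top u_t .$$

At any moment, let the columns of $V,U,R,D$ be the queries answered so far and their innovations. Define
$$a:=V^\top x,\qquad h:=U^\top(\xi-Ra),\qquad w:=\xi-Ra-Uh,$$
$$\nu:=1-\|a\|^2,\qquad x^\perp:=x-Va .$$
Since $r_i\perp u_t$ for $i>t$, the entries of $h$ do not change later. The entry belonging to the next query is $a_t=v_t^\top x$ or $h_t=u_t^\top w$, and it is determined before that query is answered.

Given $|\xi|$, let $\mathbb P_0$ be the law of the answers when the same query rules are run on an independent Gaussian matrix. Let $\mathcal K_\varrho$ be the Mehler kernel of Lemma 6(a).

**Lemma 1.** *Given $x$, $\xi$ and the past, and provided that $\nu>0$,*
$$r_t\sim\mathcal N\Big(\frac{a_tw}{\nu},\Big(1-\frac{a_t^2}{\nu}\Big)P_U^\perp\Big),\qquad d_t\sim\mathcal N\Big(\frac{h_tx^\perp}{\nu},\,P_V^\perp-\frac{x^\perp x^{\perp\top}}{\nu}\Big).\tag{5}$$
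*If $\eta>0$, the densities of these laws relative to $\mathbb P_0$ are*
$$\mathcal K_{a_t/\sqrt\nu}\Big(r_t,\frac{w}{\sqrt\nu}\Big),\qquad \mathcal K_{\|x^\perp\|/\sqrt\nu}\Big(\frac{d_t^\top x^\perp}{\|x^\perp\|},\frac{h_t}{\sqrt\nu}\Big),\tag{6}$$
*where the first kernel acts on the range of $P_U^\perp$. The density of the first $j$ answers is*
$$\mathcal L_j=\eta^{-t/2}\nu^{-(m-t)/2}\exp\Big(\frac{\|\xi\|^2}2-\frac{\|w\|^2}{2\nu}-\frac{\|h-D^\top x\|^2}{2\eta}\Big),\tag{7}$$
*where $t=\lfloor j/2\rfloor$.*

*Proof.* Each query is determined by $\xi$ and the past, so the queries may be treated as fixed when conditioning. By induction,
$$A=RV^\top+UD^\top+P_U^\perp AP_V^\perp .$$
Before conditioning on $\xi$, the last term is a projected standard Gaussian matrix independent of the answers. Given the answers, $\xi$ is therefore Gaussian with mean $Ra+UD^\top x$ and covariance $\eta UU^\top+\nu P_U^\perp$. Its unconditional law is $\mathcal N(0,I)$, so Bayes' rule gives (7).

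Similarly, $w$ equals $a_tr_t$ plus independent noise of covariance $(\nu-a_t^2)P_U^\perp$. Also, $h_t$ equals $d_t^\top x^\perp$ plus independent noise of variance $\eta$. In each case the remaining components of $\xi$ are independent of these variables. This gives (5) and (6). ∎

### B. Proof of Theorem 1

**A good trial exists.** Call $\mathcal T$ *good* if $\theta:=\|P_{\mathcal T}x\|^2$ satisfies
$$\theta^2\ge(1-\varepsilon/4)\,|\mathcal T|\,\ell/k^2 .$$
Let $p_1\ge\dots\ge p_k$ be the largest block energies of $x$.

Suppose first that $p_j^2\ge2\ell/(jk)$ for some $j$. Consider the size that is a power of two in $[k/j,2k/j)$. A set of this size is good if it contains one of the top $j$ blocks. This has probability at least $1-e^{-k/N}\ge k/(2N)$.

Otherwise, put $j_0:=\lceil\varepsilon^2k/(512\ell)\rceil$. Then
$$\sum_{j<j_0}p_j\le2\sqrt{2\ell(j_0-1)/k}\le\varepsilon/8,$$
so $p_{j_0}\ge(1-\varepsilon/8)/k$. The top $\ell$ blocks always carry energy at least $\ell/k$. Hence every $\ell$-subset of the top $\max\{j_0,\ell\}$ blocks is good. A uniform $\ell$-set is of this kind with probability at least $(j_0/(eN))^\ell$.

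Let $n':=|\mathcal T|B$ and $Y_t:=|v_t^\top x|\sqrt{n'/\theta}$. Given $\mathcal T$, the Gaussian tail estimate shows that $Y_1\ge\sqrt{\log\log B}$ with probability at least $1/\log B$. There are at most $\log B$ possible sizes. Consequently, w.h.p. some trial has a good $\mathcal T$ and such a starting vector. Fix the first such trial. This choice is independent of $A$.

**The correlation grows.** In this step, $m$ is the number of rows of $A_1$ and $W=W_1$. Then $m\ge(1+\varepsilon/2)k^2B/(2\ell)$, so
$$2m\theta^2/n'\ge1+\varepsilon/8.\tag{8}$$
Apply Lemma 1 to the columns in $\mathcal T$, with signal $P_{\mathcal T}x$ and $\eta=1-\theta$. Generate the laws (5) from independent standard Gaussian vectors $g_t$ and $g_t'$.

The following estimates hold w.h.p. for all $t\le L$:

- $\|W\|\le6\log B$, $\|\xi\|\le 2\sqrt m$, $\|W\xi\|\le4\sqrt m$ and $\xi^\top W\xi=(2+o(1))m$;
- $\|g_t\|^2=(1+o(1))m$, $\|Wg_t\|^2=(2+o(1))m$ and $g_t^\top Wg_t=o(m)$;
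- $\|U^\top g_t\|+\|U^\top Wg_t\|\le\Lambda$ and $\|g_t'\|^2=(1+o(1))n'$.

Suppose that $|a_1|,\dots,|a_t|\le B^{-1/8}$. Assume inductively that $\|w-\xi\|\le4(t-1)\sqrt mB^{-1/8}$ before round $t$. Then (5) gives $\|r_t-g_t\|\le C\sqrt mB^{-1/8}$. It follows that
$$\|P_U^\perp Wr_t\|^2=(2+o(1))m,\qquad r_t^\top Wr_t=o(m),$$
$$w^\top Ww=(2+o(1))m,\qquad \|Ww\|\le5\sqrt m .$$
Since $w$ and $r_t$ are orthogonal to $U$,
$$h_t=\frac{w^\top Wr_t-a_tr_t^\top Wr_t}{\|P_U^\perp Wr_t\|}=(1+o(1))\sqrt{2m}\,a_t+O(|\gamma_t|),$$
where $\gamma_t$ is the component of $g_t$ along $P_U^\perp Ww$.

Let $\gamma_t'$ be the component of $g_t'$ along $x^\perp$. All the $\gamma_t,\gamma'_t$ are independent standard normal variables, and w.h.p. they are bounded by $\log B$. In round $t$, the vector $w$ changes by $a_tr_t+h_tu_t$. This has norm at most $4\sqrt mB^{-1/8}$, which closes the induction.

Next, $|h_t|=o(\sqrt{n'})$, and $\|x^\perp\|^2=(1+o(1))\theta$ because $\theta\ge1/(2k)$. By (5),
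$$\|d_t\|\le(1+o(1))\sqrt{n'},\qquad d_t^\top x=(1+o(1))\theta h_t+O(\sqrt\theta\,|\gamma_t'|).$$
Since $v_{t+1}=d_t/\|d_t\|$, inequality (8) yields
$$Y_{t+1}\ge(1+\varepsilon/20)Y_t-C(|\gamma_t|+|\gamma_t'|).$$

The series $\sum_t(1+\varepsilon/20)^{-t}(|\gamma_t|+|\gamma_t'|)$ has bounded mean, whereas $Y_1\to\infty$. Thus w.h.p. $Y_{t+1}\ge(1+\varepsilon/20)^t$ for as long as the assumption on $a_1,\dots,a_t$ holds. But $Y_t\le\sqrt{n'}\le B$. Hence some $t\le L$ has $|a_t|>B^{-1/8}$.

**The support is found.** For this $t$, put $\hat z:=A_2^\top W_2A_2v_t/m'$. Its component in $\mathrm{span}(x,v_t)$ has mean $2a_tx$ and variance $O(1/m')$. The orthogonal component is the projection of $\varsigma g$, where $\varsigma=\|W_2A_2v_t\|/m'$ is independent of $g$. W.h.p., $\varsigma\le\Lambda B^{-1/2}$ and $\|\hat z-2a_tx-\varsigma g\|\le\Lambda B^{-1/2}$. Therefore, w.h.p. for all $b$,
$$\|P_b\hat z\|^2=4a_t^2\|P_bx\|^2+\varsigma^2B+O(\Lambda B^{-1/2}).$$
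If a nonzero block is missing from $\hat{\mathcal S}$, then a zero block has outranked it. The total missed energy is thus at most $\Lambda B^{-1/4}=o(1)$.

**The output is accurate.** One has $\mathbb EM=\kappa xx^\top$ for an absolute constant $\kappa>0$. By Lemma 6(e) and a union bound, w.h.p.
$$\|P_{\mathcal T}(M-\kappa xx^\top)P_{\mathcal T}\|\le10^{-3}\kappa$$
for every set $\mathcal T$ of $k$ blocks. For the set $\hat{\mathcal S}$ just found, the top eigenvalue is at least $(0.999-o(1))\kappa$, and all others have magnitude at most $10^{-3}\kappa$. Its candidate therefore scores at least $0.998\kappa$ w.h.p. The output scores no less, so $\langle z,x\rangle^2\ge0.997$ and $\mathrm{dist}(z,x)\le1/10$. Each trial uses $O(L^2)$ products. ∎

### C. Proof of Theorem 2

Following [15], call a random set $\mathcal S$ *$p$-spread* if $\Pr(\mathcal T\subseteq\mathcal S)\le p^{|\mathcal T|}$ for all $\mathcal T$. A uniform $k$-set is $(k/N)$-spread, so it suffices to prove the following.

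**Proposition 1.** *Let $\ell,B,m$ be as in Theorem 2. Let $\mathcal S$ be a $p$-spread $k$-set with $N^{-1}\le p\le N^{-1/2}$, and let $x$ be uniform on its unit sphere. There is a constant $C_2=C_2(\varepsilon)$ such that (4) holds w.h.p. for every $q$-product algorithm with*
$$1\le q\le p^{-\ell}(\ell\log N)^{-C_2\ell}.\tag{9}$$

#### 1) Reductions

By averaging over the seed, the algorithm may be assumed deterministic. By padding, it makes one query of each type per round.

It suffices to prove a bound that is uniform in $0<\eta\le1/B$ for the data $\psi_\eta=|\sqrt{1-\eta}\,Ax+\sqrt\eta\,g|$. Indeed, by the theorems of Lusin and Tietze, the query and output maps of a noiseless algorithm can be replaced by continuous maps, changing its run with arbitrarily small probability. The output is then continuous in $(A,\psi)$. Violating (4) is an open condition, so Fatou's lemma transfers the bound to $\eta=0$.

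Rescale $x$ to have norm $\sqrt{1-\eta}$. Add a round in which the output is queried, and orthonormalize the queries. The extra round is absorbed in $C_2$. This is now the setting of Lemma 1, with $2q$ queries and $z\in\mathrm{span}(v_1,\dots,v_q)$. Put
$$\beta:=B^{1/4},\qquad\delta:=B^{-1/4}.$$

The vector $\xi$ is standard Gaussian and independent of $x$. Fix $\psi=|\xi|$ such that
$$\|\Psi\|^2\le6\log B,\qquad\Big|\frac{\operatorname{tr}\Psi^2}{m}-1\Big|\le\frac\delta2,\qquad\Big|\frac{\operatorname{tr}W^2}{2m}-1\Big|\le\frac\delta2,\tag{10}$$
which holds w.h.p. Then $\xi=\Psi\sigma$, where $\sigma$ is uniform on $\{\pm1\}^m$ and independent of $x$. Also fix $\mathcal S$ until Part 5. The symbol $\mathbb E_{x,\sigma}$ denotes expectation over $x$ and $\sigma$ with the answers held fixed.

Collect the correlations in the vector
$$y:=(\sqrt{2m}\,a_1,\ h_1,\ \sqrt{2m}\,a_2,\ h_2,\ \dots).$$
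Call the $j$th query *live* if $\|y_{\le j}\|^2\le\beta$ and $\|R\|\le2\sqrt m$ when it is asked. The live queries form an initial segment. At a live query,
$$\|\xi-w\|\le2\sqrt\beta,\qquad 1\le1/\nu\le1+\delta.\tag{11}$$

Let $\tilde{\mathbb P}$ be the law under which live queries are answered according to (5), and all others according to $\mathbb P_0$. The event that every query is live has the same probability under $\tilde{\mathbb P}$ as under the true law. On this event $\|V^\top x\|^2\le\beta/(2m)$, which implies (4). It remains to show that this event holds w.h.p. under $\tilde{\mathbb P}$.

#### 2) Regularity of the innovations

Let $\mathcal R$ be the event that the following three conditions hold.

- **(R1)** The matrices $R^\top R/m$, $R^\top\Psi^2R/m$, $R^\top W^2R/(2m)$ and $D^\top P_bD/B$, for all $b$, are within $\delta$ of the identity in operator norm.
- **(R2)** $|u_t^\top Wr_i|\le B^{1/6}$ for $t<i$, and $|v_t^\top P_bd_i|\le B^{1/6}$ for $t\le i$ and all $b$.
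- **(R3)** Each $P_{\mathcal S}d_i$ is at distance at least $\sqrt{s/2}$ from the span of $\{P_{\mathcal S}v_t\}_{t\le i}$ and $\{P_{\mathcal S}d_t\}_{t<i}$.

Let $\mathcal R_j\supseteq\mathcal R$ impose the same conditions on the first $j$ answers only.

**Lemma 2.** *The event $\mathcal R$ holds w.h.p. under $\tilde{\mathbb P}$.*

*Proof.* Generate each innovation from a fresh standard Gaussian vector. By (5) and (11), the innovation differs from that vector in three ways. It has a mean of norm $O(\sqrt\beta)$, it is rescaled by $1-O(\beta/m)$, and it is modified in a subspace of dimension at most $q+1$ determined by the past. Hence w.h.p. every difference has norm $O(B^{1/8})$.

By Lemma 6(c), the normalized Gram entries of the fresh vectors are w.h.p. within $\Lambda B^{-1/2}$ of their means. The differences change these entries by at most $\Lambda B^{-3/8}$. Together with (10), this proves (R1).

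In (R2) and (R3), the fresh vector is independent of the vectors with which it is compared. The inner products in (R2) are therefore at most $\Lambda B^{1/8}$ w.h.p. For the fresh vector, the squared distance in (R3) is chi-squared with at least $s-2q$ degrees of freedom. The distance for the innovation differs from its square root by $O(B^{1/8})$. ∎

#### 3) Localization of the posterior

The next lemma shows that, on any low-dimensional subspace, the posterior of $(x,\sigma)$ is concentrated near an explicit linear function of $(h,a)$.

**Lemma 3.** *Fix the first $j$ answers, satisfying $\mathcal R_j$. Let $\Pi_1$ and $\Pi_2$ be orthogonal projections of rank at most $3q$. Suppose that the range of $\Pi_1$ is supported on $\mathcal S$ and contains the columns of $P_{\mathcal S}V$ and $P_{\mathcal S}D$. Suppose that the range of $\Pi_2$ contains the columns of $\Psi R$. Define*
$$f_1:=\sqrt s\,\Pi_1x-P_{\mathcal S}Dh/\sqrt s,\qquad f_2:=\Pi_2\sigma-\Psi Ra,$$
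*and $X:=\|f_1\|^2+\|f_2\|^2$. Then*
$$\mathbb E_{x,\sigma}\big[\mathcal L_j\,\mathbb 1\{\|y_{\le j}\|^2\le\beta\}\,e^{X/4}\big]\le B^{Cq}.$$

*Proof.* Assume $\|y_{\le j}\|^2\le\beta$, and recall that $\delta\beta=1$. Set $\varphi:=(h-D^\top x)/\sqrt\eta$ and
$$\Phi:=\tfrac12(\|\xi\|^2-\|w\|^2)=\xi^\top Ra-\tfrac12\|Ra\|^2+\tfrac12\|h\|^2 .$$
Using $-\log\nu\le\|a\|^2/\nu$ in (7) gives
$$\log(\eta^{t/2}\mathcal L_j)\le\frac\Phi\nu-\frac{\|\varphi\|^2}2+\frac{\|a\|^2}{2\nu}(m-\|\xi\|^2).$$
The last term is $O(1)$ by (10). By (R1),
$$\tfrac12(\|\Pi_2\sigma\|^2-\|f_2\|^2)=\xi^\top Ra-\tfrac12\|Ra\|^2+O(1),$$
$$\tfrac12(s\|\Pi_1x\|^2-\|f_1\|^2)=\tfrac12\|h\|^2-\sqrt\eta\,h^\top\varphi+O(1).$$

Let $Y:=s\|\Pi_1x\|^2+\|\Pi_2\sigma\|^2$. Since $\sqrt\eta\,h^\top\varphi\le\|\varphi\|^2/8+2\eta\beta$, it follows that
$$\Phi\le\tfrac12(Y-X)+\|\varphi\|^2/8+C .$$
Moreover, $1\le1/\nu\le1+\delta$, and (R1) implies $Y\le2X+4\beta$. Hence $\delta Y\le X/4+4$, and
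$$\mathcal L_je^{X/4}\le C\eta^{-t/2}\exp\Big(\frac{1-\delta}2Y-\frac{\|\varphi\|^2}4\Big).\tag{12}$$

Integrate the right side over $x$ first. Put $\tilde x:=\sqrt s\,\Pi_1x$. Then
$$\sqrt\eta\,\varphi=U^\top\xi-\Gamma^\top\tilde x,\qquad\Gamma:=P_{\mathcal S}(VR^\top U+D)/\sqrt s .$$
Column $i$ of $VR^\top U$ lies in the span of $v_1,\dots,v_i$. So (R3) gives $\det(\Gamma^\top\Gamma)\ge2^{-t}$.

By Lemma 6(b), the density of $\tilde x$ is at most $\exp(-(\frac12-\frac\delta4)\|\tilde x\|^2)$. Integrating $\eta^{-t/2}e^{-\|\varphi\|^2/4}$ over the range of $\Gamma$ gives at most $(8\pi)^{t/2}$, whatever the value of $\eta$. Integrating $e^{-\delta\|\tilde x\|^2/4}$ over the remaining directions gives at most $(4\pi/\delta)^{3q/2}$. Finally, Lemma 6(b) bounds the expectation over $\sigma$ by $\delta^{-3q/2}$. ∎

#### 4) Comparison with the null law

The law $\mathbb P_0$ does not depend on $\mathcal S$. The following lemma therefore allows the answers to be treated as independent of the support.

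**Lemma 4.** *For every event $\mathcal E\subseteq\mathcal R$ determined by the answers, $\tilde{\mathbb P}(\mathcal E)\le C\sqrt{\mathbb P_0(\mathcal E)}$.*

*Proof.* Given $(x,\sigma)$, the density $\tilde{\mathcal L}$ of $\tilde{\mathbb P}$ is $\mathcal L_j$ with $j$ equal to the number of live queries. By the Cauchy–Schwarz inequality, it suffices to bound
$$\mathbb E_0\big[\mathbb 1_{\mathcal R}\,\mathbb E_{x,\sigma}\mathbb E_{x',\sigma'}\,\tilde{\mathcal L}\tilde{\mathcal L}'\big]\tag{13}$$
by a constant. Primes refer to an independent copy of $(x,\sigma)$.

Consider first the pairs with $|\langle x,x'\rangle|>1/4$. Fix $x'$ and apply Lemma 3 with $x'$ included in the range of $\Pi_1$. For these pairs,
$$\|f_1\|\ge\sqrt s/4-\sqrt{2\beta}\ge\sqrt s/5 .$$
Since $\tilde{\mathcal L}\le\sum_{j=0}^{2q}\mathcal L_j\mathbb 1\{\|y_{\le j}\|^2\le\beta\}$, on $\mathcal R$ one has
$$\mathbb E_{x,\sigma}\big[\tilde{\mathcal L}\,\mathbb 1\{|\langle x,x'\rangle|>1/4\}\big]\le(2q+1)B^{Cq}e^{-s/100}\le1 .$$
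These pairs contribute at most $\mathbb E_0\mathbb E_{x',\sigma'}\tilde{\mathcal L}'=1$ to (13).

Now fix a pair with $|\langle x,x'\rangle|\le1/4$. Let $\kappa_j$ be the conditional $\mathbb P_0$-mean, given the past, of the product of the two one-step densities at query $j$. Then $\tilde{\mathcal L}\tilde{\mathcal L}'/\prod_j\kappa_j$ has mean one. Also, $\kappa_j=1$ unless query $j$ is live for both copies. In that case (6) and Lemma 6(a) give the following.

- For a query $v_t$, one has $\kappa_j=\mathcal K_\varrho(w/\sqrt\nu,w'/\sqrt{\nu'})$ with $\varrho=a_ta_t'/\sqrt{\nu\nu'}$. These values of $|\varrho|$ sum to at most $\beta/m$. By (11), $|\langle w,w'\rangle|\le|\langle\xi,\xi'\rangle|+C\sqrt{m\beta}$.
- For a query $u_t$, one has $\kappa_j=\mathcal K_\varrho(h_t/\sqrt\nu,h_t'/\sqrt{\nu'})$ with $\varrho=(\langle x,x'\rangle-\langle a,a'\rangle)/\sqrt{\nu\nu'}$. Here $|\varrho|\le(1+\delta)(|\langle x,x'\rangle|+\beta/m)\le1/2$, and $\sum_t|h_th_t'|\le\beta$.

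Since $\beta^3\le m$ and $q\le\beta$, the inequality in Lemma 6(a) yields the deterministic bound
$$\prod_j\kappa_j\le C\exp\big(C\beta|\langle x,x'\rangle|+C\beta|\langle\xi,\xi'\rangle|/m\big).$$
The same bound therefore holds for $\mathbb E_0[\tilde{\mathcal L}\tilde{\mathcal L}']$. By (10) and Lemma 6(b), both $\langle x,x'\rangle$ and $\langle\xi,\xi'\rangle/m$ are sub-Gaussian with variance proxy $O(1/B)$. As $\beta^2\le B$, the average over pairs is bounded. ∎

#### 5) Stability of a random sum of matrices

The exponent $\ell$ comes from the next lemma.

**Lemma 5.** *Let $H_1,\dots,H_N$ be fixed $q\times q$ matrices with*
$$\sum_bH_bH_b^\top\preceq\frac{1-\varepsilon/2}{\ell-1}\,I.\tag{14}$$
*Let $\mathcal S$ and $q$ be as in Proposition 1, and put $H_{\mathcal S}:=\sum_{b\in\mathcal S}H_b$. Then $\|(I-H_{\mathcal S})^{-1}\|\le N^\ell$ w.h.p.*

*Proof.* Write $H_b=\lambda\bar H_b$ with $\lambda^2=(1-\varepsilon/2)/(\ell-1)$. For a word $\omega=b_1\cdots b_i$, put $\bar H_\omega:=\bar H_{b_1}\cdots\bar H_{b_i}$. Iterating (14) gives
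$$\sum_{|\omega|=i}\bar H_\omega\bar H_\omega^\top\preceq I,\qquad\text{and hence}\qquad\sum_{|\omega|=i}\|\bar H_\omega\|_F^2\le q .$$
Let $n_0:=\lceil4\varepsilon^{-1}\ell\log N\rceil$. By the spread property and Markov's inequality, with probability at least $1-1/n_0$,
$$\sum_{\substack{\omega\in\mathcal S^i\\ \omega\text{ has }j\text{ distinct letters}}}\|\bar H_\omega\|_F^2\le n_0^3\,q\,p^j\qquad\text{for all }1\le j\le i\le n_0.\tag{15}$$
Assume (15) from now on.

Call a word a *segment* if it has exactly $\ell$ distinct letters and its last letter occurs only once. Read from left to right, every word splits uniquely into segments followed by a remainder with fewer than $\ell$ distinct letters. By (15), the sum of $\bar H_\omega\bar H_\omega^\top$ over all segments with letters in $\mathcal S$ and length at most $n_0$ is at most $\gamma I$, where $\gamma:=n_0^4qp^\ell$.

Fix $1\le i\le n_0$. Let $\mathcal W_{j,t}$ consist of the words in $\mathcal S^i$ with $j$ distinct letters and $t$ segments. Then
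$$\Big\|\sum_{\omega\in\mathcal W_{j,t}}\bar H_\omega\bar H_\omega^\top\Big\|\le\min\{\gamma^t,\ n_0^3qp^j\}\le n_0^3\,q\,\gamma^{\varepsilon t}p^{(1-\varepsilon)j}.\tag{16}$$
For the bound $\gamma^t$, sum first over the remainder, whose length is fixed by the segments, and then over the segments from last to first. The other bound is (15).

A word in $\mathcal W_{j,t}$ is specified by the following choices:

- its set of letters, in at most $k^j$ ways;
- for each segment, its length, its last letter and a list of its other $\ell-1$ letters, in at most $n_0^{\ell+1}$ ways;
- a list of $\ell-1$ letters, with repetitions allowed, that covers the remainder;
- one of the $\ell-1$ listed letters at every position not yet filled.

Thus $|\mathcal W_{j,t}|\le k^jn_0^{(\ell+1)(t+1)}(\ell-1)^i$. The Cauchy–Schwarz inequality and (16) now give
$$\Big\|\lambda^i\sum_{\omega\in\mathcal W_{j,t}}\bar H_\omega\Big\|^2\le(1-\varepsilon/2)^i\,n_0^{\ell+4}q\,\big(kp^{1-\varepsilon}\big)^j\big(n_0^{\ell+1}\gamma^\varepsilon\big)^t .$$

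By (2) and $p\le N^{-1/2}$, one has $kp^{1-\varepsilon}\le1$. For $C_2$ large, (9) implies both $n_0^{\ell+1}\gamma^\varepsilon\le1$ and $n_0^{\ell+8}q\le N^\ell$. Summing over the at most $n_0^2$ pairs $(j,t)$ gives
$$\|H_{\mathcal S}^i\|^2\le N^\ell(1-\varepsilon/2)^i,\qquad i\le n_0 .$$
In particular $\|H_{\mathcal S}^{n_0}\|\le1/2$. The Neumann series therefore has norm at most $2n_0N^{\ell/2}\le N^\ell$. ∎

#### 6) Conclusion

From the answers, form the $q\times q$ lower triangular matrices
$$(F_b)_{ti}:=\frac{\sqrt{2m}}{s}\,v_t^\top P_bd_i\,\mathbb 1\{i<t\},\qquad K_{ti}:=\frac{u_t^\top Wr_i}{\sqrt{2m}}\,\mathbb 1\{i\le t\}.$$
Put $H_b:=F_bK$ and $F:=\sum_{b\in\mathcal S}F_b$. By (R1),
$$\|U^\top WR\|^2\le2m(1+\delta),\qquad\sum_bV^\top P_bDD^\top P_bV\preceq(1+\delta)B\,I .$$
By (R2), the entries of $U^\top WR$ and of the matrices $V^\top P_bD$ that the indicators delete have total Frobenius norm at most $\Lambda B^{1/6}=o(\sqrt B)$. Hence
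$$\|K\|\le1+o(1),\qquad\sum_bF_bF_b^\top\preceq(1+o(1))\frac{2m}{k^2B}\,I .$$
In view of (3), conditions (R1) and (R2) thus imply (14) and $\|F\|\le\sqrt k$.

Under $\mathbb P_0$, the matrices $H_b$ are independent of $\mathcal S$. By Lemma 5, the event that $\mathcal R$ holds while
$$\|(I-FK)^{-1}\|\le N^\ell\tag{17}$$
fails has $\mathbb P_0$-probability $o(1)$ on average over $\mathcal S$. Lemma 4, Jensen's inequality and Lemma 2 then show that both $\mathcal R$ and (17) hold w.h.p. under $\tilde{\mathbb P}$.

For each $j$, apply Lemma 3 after $j-1$ answers. Include in the ranges of $\Pi_1$ and $\Pi_2$ the vectors $P_{\mathcal S}v_t$ and $\Psi u_t$ for all of the first $j$ queries. By Markov's inequality, the probability that the first $j-1$ queries are live, $\mathcal R_{j-1}$ holds, and $X>Cq\log B$ is at most $1/B$. Discard these $2q$ events.

Suppose now that query $j$ is the first that is not live. By (R1), this means that $\|y_{\le j}\|^2>\beta$. For each of the first $j$ queries, the definitions of $f_1$ and $f_2$ give
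$$a_t=\frac{v_t^\top P_{\mathcal S}Dh}{s}+\frac{v_t^\top f_1}{\sqrt s},\qquad h_t=u_t^\top WRa+u_t^\top\Psi f_2 .$$
Using $X\le\Lambda$, (R2) and $\|y_{\le j-1}\|^2\le\beta$, these identities become
$$\sqrt{2m}\,a_t=\sum_{i<t}F_{ti}h_i+e_t,\qquad h_t=\sum_{i\le t}K_{ti}\sqrt{2m}\,a_i+e_t',$$
with $|e_t|,|e_t'|\le\Lambda$.

Set the errors to zero beyond query $j$, and solve the full triangular system. Its solution is $\hat a=(I-FK)^{-1}(e+Fe')$ and $\hat h=K\hat a+e'$. It agrees with $y$ on the first $j$ queries, and its norm is at most $\Lambda$ by (17). Since $\Lambda<\sqrt\beta$, this is a contradiction. All queries are therefore live w.h.p., which proves Proposition 1 and Theorem 2. ∎

### D. Proof of Theorem 3

The marginals will be replaced by a noisy observation of $\mathcal S$ that is otherwise independent of the data. Work in the noiseless model with a fixed seed, and condition on $x$ and $\xi=Ax$. W.h.p., (10) holds and
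$$\max_j|x_j|\le\Lambda B^{-1/2},\qquad\big|\|P_bx\|^2-1/k\big|\le\Lambda B^{-1/2}\quad(b\in\mathcal S).$$
The exact ranking is set aside until the last step.

**Linearization.** Define
$$\chi_b(A):=\frac{\operatorname{tr}(P_bA^\top\Psi^2A)-B\operatorname{tr}\Psi^2}{\sqrt{2B\operatorname{tr}\Psi^4}},\qquad\mu:=\frac{\operatorname{tr}(\Psi^4-\Psi^2)}{k\sqrt{2B\operatorname{tr}\Psi^4}} .$$
By (3) and (10), $0\le\mu\le1$. Write $A=G+(\xi-Gx)x^\top$ with $G$ a standard Gaussian matrix. This gives
$$\mathbb E\chi_b(A)=k\mu\|P_bx\|^2=\mu\,\mathbb 1\{b\in\mathcal S\}+O(\Lambda B^{-1/2}).\tag{18}$$

Let $\rho:=\operatorname{tr}\Psi^2/m$ and $\Delta_j(A):=(A^\top\Psi^2A)_{jj}/m-\rho$. Then
$$\zeta_b=B\rho^2+2\rho\sum_j\Delta_j(A)+\sum_j\Delta_j(A)^2,$$
where the sums run over block $b$. By Lemma 6(c), w.h.p. every entry of $G^\top\Psi^2(\xi-Gx)$ is at most $\Lambda\sqrt B$ in magnitude, and $|\Delta_j(G)|\le\Lambda B^{-1/2}$ for all $j$. It follows that $|\Delta_j(A)-\Delta_j(G)|\le\Lambda/B$. The variables $\Delta_j(G)^2$ are i.i.d. with variance $O(m^{-2})$. Hence w.h.p., for all $b$,
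$$\zeta_b=c_1+c_2\chi_b(A)+O(\Lambda B^{-1/2}),$$
where $c_1,c_2$ depend only on $\psi$ and $1/\Lambda\le c_2\le\Lambda$.

Up to $o(1)$ in total variation, receiving $\zeta+B^{-1/4}g$ is therefore equivalent to receiving
$$Z=\chi(A)+\tau g,\qquad\tau:=B^{-1/4}/c_2 .$$

**Decoupling from the answers.** For a fixed $\mathsf z\in\mathbb R^N$, run the algorithm with $\mathsf z$ in place of $Z$. Let $\mathcal H$ be its history, with law $\mathbb P^{\mathsf z}$. Given $\mathcal H$, the matrix $A$ is distributed as $\hat A+\Pi G$. Here $G$ is a fresh Gaussian matrix, $\hat A=\mathbb E[A\mid\mathcal H]$, and $\Pi$ is an orthogonal projection on the space of matrices with corank at most $m+qn\le\Lambda B$.

Up to its normalization, which is at least $B$, and an additive constant, $\chi_b(A)$ equals $\langle A,\mathcal DA\rangle$. The operator $\mathcal D:A\mapsto\Psi^2AP_b$ is self-adjoint with norm at most $\Lambda$. Two estimates are needed.

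*(i) The answers barely move the conditional mean.* Each answer adds to $\hat A$ a term $\Pi'G'$, where $G'$ is fresh and $\Pi'$ is a projection of rank at most $n$ determined by the past. So $\mathbb E\|\hat A\|_F^2\le\Lambda B$ throughout. The conditional mean of $\langle A,\mathcal DA\rangle$ changes by
$$2\langle\mathcal D\hat A,\Pi'G'\rangle+\langle\Pi'G',\mathcal D\Pi'G'\rangle-\operatorname{tr}(\mathcal D\Pi').$$
These martingale increments have variance at most $\Lambda B$. Consequently, w.h.p. under $\mathbb P^{\mathsf z}$, one has $\|\hat A\|_F^2\le\Lambda B$, and every $\mathbb E[\chi_b(A)\mid\mathcal H]$ is within $\Lambda B^{-1/2}$ of (18).

*(ii) The remaining fluctuation is that of $G$.* For such a history, $\chi_b(\hat A+\Pi G)-\chi_b(G)$ is a quadratic polynomial in $G$ with mean $\mathbb E[\chi_b(A)\mid\mathcal H]$. Its variance is at most $\Lambda/B$, because $\Pi\mathcal D\Pi-\mathcal D$ has rank at most $\Lambda B$. Let $\mathbf 1_{\mathcal S}$ be the indicator vector of $\mathcal S$. By Lemma 6(c),
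$$\|\chi(\hat A+\Pi G)-\chi(G)-\mu\mathbf 1_{\mathcal S}\|\le\Lambda B^{-1/2}\tag{19}$$
except with probability $B^{-N}$ over $G$.

Let $\phi_\tau$ be the density of $\tau g$. Relative to $d\mathsf z\,\mathbb P^{\mathsf z}(d\mathcal H)\Pr(dG)$, consider the two probability densities
$$\phi_\tau\big(\mathsf z-\chi(\hat A+\Pi G)\big)\qquad\text{and}\qquad\phi_\tau\big(\mathsf z-\chi(G)-\mu\mathbf 1_{\mathcal S}\big).$$
Under the first, $(\mathsf z,\mathcal H)$ has the law of the actual run. Under the second, the algorithm receives $\mu\mathbf 1_{\mathcal S}+\chi(G)+\tau g$ with $G$ independent of $A$.

Under the second density, the conclusions of (i) hold w.h.p., and so does $\mathsf z\in[-N,N]^N$. The probability that these hold while (19) fails is at most $(2N/\tau)^NB^{-N}=o(1)$. Also, $\|\mathsf z-\chi(G)-\mu\mathbf 1_{\mathcal S}\|\le\Lambda\tau$ w.h.p. On these events, the logarithm of the ratio of the two densities is $O(\Lambda B^{-1/4})$. The two laws are therefore within $o(1)$ in total variation.

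**The remaining information.** The $\chi_b(G)$ are independent. Each is a standardized sum of $B$ i.i.d. terms whose standardized third absolute moments are bounded, by Lemma 6(c). By Lemma 6(d), the vector $\chi(G)+\tau g$ is within
$$CN\big(\tau^{-1}B^{-1/2}+\tau^2\big)=o(1)$$
of $\mathcal N(0,I_N)$ in total variation. The algorithm may thus be assumed to receive $\mu\mathbf 1_{\mathcal S}+g$.

In particular, the entries of $\zeta+B^{-1/4}g$ are w.h.p. separated by at least $c_2N^{-3}$, which far exceeds the perturbation. Their order then coincides with the exact ranking, so the ranking adds no information.

Since $\mu\le1$, the algorithm can generate $\mu\mathbf 1_{\mathcal S}+g$ from $Z':=\mathbf 1_{\mathcal S}+g'$, where $g'$ is independent of $(x,A)$. Now remove the conditioning on $(x,\xi)$, and condition on $Z'$ instead. The support has law proportional to $\prod_{b\in\mathcal S}e^{Z'_b}$, and $x$ is still uniform on its sphere. W.h.p., the weights $e^{Z'_b}$ are within a factor $\lambda:=e^{4\sqrt{\log N}}$ of one another.

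Condition further on $\mathcal T\subseteq\mathcal S$, and let $b\notin\mathcal T$. Each support containing $b$ yields $N-k$ supports without $b$ by exchanging one block. Each of these arises at most $k$ times. Hence
$$\Pr(b\in\mathcal S\mid\mathcal T\subseteq\mathcal S,\,Z')\le\lambda k/(N-k).$$
Thus $\mathcal S$ is $p$-spread with $p=2\lambda k/N\le N^{-1/2}$. For $C_1\ge C_2+5$, the assumption on $q$ implies (9), and Proposition 1 completes the proof. ∎

## V. Concluding Remarks

For long blocks, recovery from $m<k^2B/2$ measurements costs about $(N/k)^{\lceil k^2B/(2m)\rceil}$ products with the sensing matrix, away from the thresholds themselves. No choice of weights or iterations improves this exponent, and neither do the block marginals. The order $k^2B$ in the guarantee for CRAF is therefore a limit of the whole class of methods to which it belongs.

The lower bounds count products. They do not bound the running time of algorithms that read $A$ entry by entry, and they say nothing about short blocks, including $B=1$. The smallest block length for which the tradeoff holds, and the behavior when $k^2B/(2m)$ is an integer, are left open.

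## Appendix: Supporting Lemmas

**Lemma 6.** *The following standard facts hold.*

*(a) For $|\varrho|<1$ and $y,y'\in\mathbb R^d$, let*
$$\mathcal K_\varrho(y,y'):=(1-\varrho^2)^{-d/2}\exp\Big(\frac{2\varrho\langle y,y'\rangle-\varrho^2(\|y\|^2+\|y'\|^2)}{2(1-\varrho^2)}\Big).$$
*If $g,g'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, then*
$$\mathbb E[\mathcal K_{\varrho}(g,y)\mathcal K_{\varrho'}(g',y')]=\mathcal K_{\rho\varrho\varrho'}(y,y').$$
*For $|\varrho|\le1/2$, one has $\log\mathcal K_\varrho(y,y')\le d\varrho^2+2|\varrho\langle y,y'\rangle|$.*

*(b) Let $\tilde x$ be uniform on the sphere of radius $\sqrt{s(1-\eta)}$ in $\mathbb R^s$, with $0\le\eta\le1/2$, and let $\sigma$ be a uniform sign vector. Both satisfy $\mathbb Ee^{\langle v,\,\cdot\,\rangle}\le e^{\|v\|^2/2}$ for all $v$. The projection of $\tilde x$ onto $d\le s-2$ dimensions has density at most $\exp(-\frac{s-d-2}{2s}\|y\|^2)$ at $y$. For a projection $\Pi$ of rank $d$ and $0<\delta<1$,*
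$$\mathbb Ee^{(1-\delta)\|\Pi\sigma\|^2/2}\le\delta^{-d/2}.$$

*(c) If $Y=\langle v,g\rangle+\langle g,Eg\rangle$ with $E$ symmetric, then $\operatorname{Var}Y=\|v\|^2+2\|E\|_F^2$, and*
$$\Pr\big(|Y-\mathbb EY|>t\sqrt{\operatorname{Var}Y}\big)\le Ce^{-ct}.$$

*(d) A standardized sum of $B$ i.i.d. variables with bounded standardized third absolute moment is within $O(B^{-1/2})$ of $\mathcal N(0,1)$ in the Wasserstein-1 distance. After independent $\mathcal N(0,\tau^2)$ noise is added to both, they are within $O(\tau^{-1}B^{-1/2})$ in total variation.*

*(e) Let $(\omega_i,g_i)_{i\le m}$ be i.i.d. pairs with $|\omega_i|\le1$ and $g_i\sim\mathcal N(0,I_d)$. For $0<t\le1$, the matrix $m^{-1}\sum_i\omega_ig_ig_i^\top$ is within $t$ of its mean in operator norm, except with probability $2\cdot9^de^{-cmt^2}$.*

The identity in (a) is the Ornstein–Uhlenbeck semigroup property, and the inequality follows from the formula. In (b), the density is $(1-\|y\|^2/(s(1-\eta)))_+^{(s-d-2)/2}$ times a constant that is at most $(2\pi(1-\eta))^{-d/2}$. The last bound in (b) follows by writing $e^{\|v\|^2/2}=\mathbb Ee^{\langle v,g\rangle}$. Parts (c) and (e) follow from Bernstein's inequality, with a net argument for (e) [16]. The first claim in (d) is the $L^1$ Berry–Esseen theorem [17], and the second follows by coupling.
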